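# The limits of variance-only $\ell_\infty$-bounds in tabular reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discounted Markov decision process should be easy to learn when its value function fluctuates little over one transition. Pananjady and Wainwright confirmed this for policy evaluation: the error of their median-of-means estimator is controlled by the largest one-step standard deviation alone. They conjectured that this maximum can be replaced by a discounted average along trajectories, and proposed extending their guarantees to policy optimization. We determine how far both improvements are possible. With $D$ state-action pairs, $N\gtrsim\log D$ samples per pair and effective horizon $H$, each one multiplies the minimax risk by $1+H\log(D)/N$, up to universal constants. Making both multiplies it by the square of this factor. The median-of-means estimator attains all of these rates. In particular, the conjectured bound holds when $N\gtrsim H\log D$, and no estimator satisfies it below this threshold. We also consider rewards in $[-1,1]$ with one-step standard deviations at most $\vartheta\le\sqrt H$. For $D\gtrsim H$ and $\varepsilon\lesssim H$, the sample complexity of finding an $\varepsilon$-optimal policy is $D\{1+(H\vartheta/\varepsilon)^2+(H^2\vartheta/\varepsilon)^{2/3}\}$, up to a factor $\log D$. The last term is not needed to estimate the optimal $Q$-function.

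## 1 Introduction

Many control problems are far less random than the worst case allows. A robot's next position may be uncertain while all of its likely next positions are about equally valuable. In a Markov decision process (MDP) with optimal value function $\theta^*$, the relevant measure of randomness is the vector $\sigma(\theta^*)$ of standard deviations of the next state's value. If this vector vanishes and the rewards are known, one sample per state-action pair determines both $\theta^*$ and an optimal policy.

It is therefore natural to seek *variance-only* bounds, in which the scale of the problem enters only through $\sigma(\theta^*)$. Analyses based on Bernstein's inequality do not provide them, because they carry a second term proportional to the range of the value function.

Pananjady and Wainwright [PW19] obtained a variance-only bound for Markov reward processes (MRPs). With $D$ states, $N$ samples per state, noiseless rewards and effective horizon $H=1/(1-\gamma)$, their median-of-means estimator has $\ell_\infty$-error of order at most
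$$H\,\|\sigma(\theta^*)\|_\infty\sqrt{\frac{\log D}{N}}. \tag{1}$$
This bound charges for the noisiest state at every step. They conjectured that $H\|\sigma(\theta^*)\|_\infty$ can be replaced by the smaller functional $\|(I-\gamma P)^{-1}\sigma(\theta^*)\|_\infty$, and that their estimator is minimax optimal for bounded rewards. They also asked about minimax risk in terms of this functional, and proposed an extension to policy optimization. This paper shows that averaging the noise and optimizing the policy carry the same price, which is given in Table 1.

| Quantity bounded by $\vartheta$ | Estimating values | Finding a policy |
|---|---|---|
| Largest standard deviation | $1$ (for MRPs, [PW19]) | $1+\frac{H\log D}{N}$ |
| Its discounted average along trajectories | $1+\frac{H\log D}{N}$ | $\big(1+\frac{H\log D}{N}\big)^2$ |

**Table 1.** Minimax risk divided by $H\vartheta\sqrt{\log(D)/N}$, up to universal constants, for all $N\gtrsim\log D$.

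**Related work:** The plug-in bound of [PW19] involves the averaged functional, but it has a span term and requires $N\gtrsim H^2\log D$. Li et al. [LWCC20] lowered the sample size requirement to order $H$, up to logarithms, while retaining a term proportional to the size of $\theta^*$. Khamaru et al. [KPRWJ20] identified the local asymptotic complexity of policy evaluation, and their finite-sample guarantee also has a span term. Zurek and Chen [ZC24] gave span-based bounds with no horizon-dependent sample size requirement.

Variance-dependent guarantees for control appear in [MMM14, ZB19, ZKB19, ZZC26], with additional terms that do not vanish with the variance. Medians and quantiles of means have been used for exploration [PPH16, CR26].

A policy that is greedy for an estimated value function can lose a factor of order $H$ relative to the estimation error [SY94]. Over all MDPs with bounded rewards this loss is avoidable, and values and policies have the same minimax rate [AMK13, AKY20, LWCC20, ZC26]. Our results show that this equivalence fails under a variance constraint.

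We use several known ideas. Decoupling through a one-parameter family of MDPs is due to Agarwal et al. [AKY20]. Zurek and Chen [ZC26] showed that monotonicity of a scalar Bellman residual removes the need to cover this family, and our Lemma 2 is a version of that idea for nonlinear operators. Self-loops with rare exits are standard in lower bounds [AMK13, LH14], as is the use of an unobserved rare event under a variance constraint [DLLO16]. The new ingredient in our construction is a rare transition that contributes no variance but repeatedly penalizes a mistaken policy.

**Contributions:** We measure noise by its average over a window of $h\in[1,H]$ steps, so that $h=1$ and $h=H$ give the two rows of Table 1. Theorem 1 bounds the error of the median-of-means estimator, and the loss of its greedy policy, for all windows at once. Corollary 1 deduces both conjectures about this estimator when $N\gtrsim H\log D$.

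Theorem 2 gives matching lower bounds for every window, including the logarithmic factors. Theorem 3 shows that the gap between values and policies survives bounded rewards, adaptive sampling, and policies that keep learning while they are executed.

For a concrete case, take rewards in $[-1,1]$ and standard deviations at most $\varepsilon/H$. Then $O(\log D)$ samples per pair estimate the optimal $Q$-function to accuracy $\varepsilon$. Finding an $\varepsilon$-optimal policy requires order $H^{2/3}$ samples per pair.

**Notation:** The letters $c,c_1,c_2$ stand for positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $[A]=\{1,\dots,A\}$, and $\mathbf 1$ is the all-ones vector. Squares, square roots, positive parts and the order $\preceq$ act entrywise on vectors.

## 2 Background and Problem Formulation

### 2.1 Markov decision processes and value functions

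An MDP has a finite state space $\mathcal X$ and a nonempty finite set of actions at each state. Let $D$ be the total number of state-action pairs. A pair $z=(x,a)$ has mean reward $r_z$ and next-state distribution $P_z$, viewed as a row vector. An MRP is an MDP with one action per state.

Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. The optimal values are the unique solution of
$$Q^*_z=r_z+\gamma P_z\theta^*,\qquad \theta^*(x)=\max_a Q^*_{x,a}.$$
We write $\theta^\pi(x)$ for the expected discounted reward of a policy $\pi$ started at $x$. Policies are deterministic and stationary unless we call them *general*, in which case they may be randomized and history-dependent. For a deterministic stationary policy, $P^\pi$ is its transition matrix, and $f^\pi(x)=f_{x,\pi(x)}$ for a vector $f$ indexed by pairs.

### 2.2 Observation model

For each pair $z$ we observe $N$ i.i.d. samples $(X_{k,z},R_{k,z})$, independently across pairs. Here $X_{k,z}\sim P_z$, and $R_{k,z}$ has mean $r_z$ and is sub-Gaussian with parameter $\rho_z$.

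Let $\sigma_z(v)$ be the standard deviation of $v(X)$ for $X\sim P_z$. The *noise vector* of the instance is
$$s=\gamma\,\sigma(\theta^*)+\rho .$$
For a real number $h\in[1,H]$, its average over a window of $h$ steps is
$$\|s\|_{[h]}=\max_\pi\ \frac1h\,\big\|(I-\beta P^\pi)^{-1}s^\pi\big\|_\infty,\qquad \beta=1-\frac1h. \tag{2}$$
Thus $\|s\|_{[1]}=\|s\|_\infty$. For an MRP, $H\|s\|_{[H]}=\|(I-\gamma P)^{-1}s\|_\infty$ is the functional in the conjecture. As we check in Section 4, the quantity (2) is non-increasing in $h$.

## 3 Main results

### 3.1 Guarantees for the median-of-means estimator

We use the estimator of [PW19], with a maximum over actions. Fix $\delta\in(0,1)$, and put $L=\log(4D/\delta)$ and $K=\lceil 8L\rceil$. At each pair, form $K$ disjoint batches of $\lfloor N/K\rfloor$ samples. Let $\widehat M_z(v)$ be the $\lfloor K/2\rfloor$-th largest of the batch averages of $v(X_{k,z})$, and let $\widehat r_z$ be the average observed reward. Define
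$$\widehat T_z(v)=\widehat r_z+\gamma\widehat M_z(v).$$
The map $\widehat M_z$ is monotone and commutes with adding constants, so it is $1$-Lipschitz in the $\ell_\infty$-norm. Hence there is a unique solution of
$$\widehat Q_z=\widehat T_z(\widehat\theta),\qquad \widehat\theta(x)=\max_a\widehat Q_{x,a}. \tag{3}$$
Let $\widehat\pi$ be any policy attaining these maxima.

**Theorem 1.** *Suppose that $N\ge K$. With probability at least $1-\delta$, the following bounds hold for all $h\in[1,H]$.*

*(a) The estimated values satisfy*
$$\|\widehat\theta-\theta^*\|_\infty\le\|\widehat Q-Q^*\|_\infty\le c\,H\|s\|_{[h]}\sqrt{\frac LN}\Big(1+\frac{hL}N\Big).$$

*(b) The greedy policy satisfies*
$$\|\theta^*-\theta^{\widehat\pi}\|_\infty\le c\,H\|s\|_{[h]}\sqrt{\frac LN}\Big(1+\frac{hL}N\Big)\Big(1+\frac{HL}N\Big).$$

*The same bounds hold for the expected errors.*

The choice $h=1$ in part (a) recovers (1). The choice $h=\min\{H,N/L\}$ shows that the noise can be averaged over that many steps at the cost of a constant factor. The estimator does not need to know $h$ or the noise level. Once $N/L$ reaches the horizon, we obtain the conjectured bounds.

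**Corollary 1.** *Consider an MRP, and suppose that $N\ge HK$. With probability at least $1-\delta$, and also in expectation,*
$$\|\widehat\theta-\theta^*\|_\infty\ \lesssim\ \sqrt{\frac LN}\,\big\|(I-\gamma P)^{-1}\big(\gamma\sigma(\theta^*)+\rho\big)\big\|_\infty\ \lesssim\ H\sqrt{\frac LN}\Big(\sqrt H\,\|r\|_\infty+\|\rho\|_\infty\Big).$$

With $\delta=1/2$, the last expression matches the lower bound in Theorem 2(b) of [PW19]. The median-of-means estimator is therefore minimax optimal over their class of MRPs with bounded rewards, in the regime $N\gtrsim H\log D$ covered by that lower bound.

### 3.2 Are the two extra factors necessary?

Let $\mathfrak M(h,\vartheta)$ be the class of MDPs with $D$ pairs and $\|s\|_{[h]}\le\vartheta$. Let $\mathfrak M_{\mathsf{MRP}}(h,\vartheta)$ be its subclass of MRPs. Both factors in Theorem 1 are unavoidable over these classes.

**Theorem 2.** *There are universal constants $c_1,c_2$ such that the following holds for all $\gamma\in[\frac12,1)$, $h\in[1,H]$, $\vartheta>0$, $D\ge c_1$ and $N\ge\log D$, even when the rewards are known.*

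*(a) Every estimator $\widetilde\theta$ satisfies*
$$\sup_{\mathfrak M_{\mathsf{MRP}}(h,\vartheta)}\mathbb E\|\widetilde\theta-\theta^*\|_\infty\ge c_2\,H\vartheta\sqrt{\frac{\log D}N}\Big(1+\frac{h\log D}N\Big).$$
*Moreover, on some MRP in the class, its error is at least the right-hand side with probability at least $1/4$.*

*(b) Every procedure that returns a policy $\widetilde\pi$ satisfies*
$$\sup_{\mathfrak M(h,\vartheta)}\mathbb E\|\theta^*-\theta^{\widetilde\pi}\|_\infty\ge c_2\,H\vartheta\sqrt{\frac{\log D}N}\Big(1+\frac{h\log D}N\Big)\Big(1+\frac{H\log D}N\Big).$$
*If $D\ge c_1H^2$, this also holds for procedures that return general policies.*

Together with Theorem 1 at $\delta=1/2$, this determines both minimax risks up to universal constants for all $N\ge\lceil8\log(8D)\rceil$.

Taking $h=H$ in part (a) shows that the sample size condition in Corollary 1 is necessary. Indeed, suppose that some estimator has expected error at most $C\sqrt{\log(D)/N}\,\|(I-\gamma P)^{-1}s\|_\infty$ on every MRP. Then $N\ge(c_2/C)H\log D$.

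Comparing the two parts shows that finding a policy is harder than estimating values by the factor $1+H\log(D)/N$, whatever the window. When $N\asymp\log D$, this is the full factor $H$ of [SY94], now as a lower bound for all procedures.

### 3.3 Sample complexity under bounded rewards

The classes above do not restrict the size of the rewards, and the observation model samples all pairs equally. Neither feature is responsible for the gap between values and policies.

Consider MDPs with $D$ pairs, known rewards in $[-1,1]$, and $\|\sigma(\theta^*)\|_\infty\le\vartheta$. An algorithm with budget $n$ draws at most $n$ transitions, at adaptively chosen pairs, and returns a general policy $\widetilde\pi$. Let $n^*(\varepsilon)$ be the smallest budget with which some algorithm guarantees $\mathbb E\|\theta^*-\theta^{\widetilde\pi}\|_\infty\le\varepsilon$ on all such MDPs.

**Theorem 3.** *Suppose that $\gamma\in[\frac12,1)$, $0<\vartheta\le\sqrt H$, $0<\varepsilon\le H/128$ and $D\ge20H$. Then*
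$$D\,\Psi\ \lesssim\ n^*(\varepsilon)\ \lesssim\ D\,\Psi\log D,\qquad\text{where}\quad \Psi=1+\Big(\frac{H\vartheta}{\varepsilon}\Big)^2+\Big(\frac{H^2\vartheta}{\varepsilon}\Big)^{2/3}.$$

At $\vartheta=\sqrt H$ we recover the worst-case rate $DH^3/\varepsilon^2$. The last term of $\Psi$ is the largest when $\sqrt H\vartheta\le\varepsilon\le H^2\vartheta$. By Theorem 1(a), the first two terms suffice to estimate $Q^*$.

## 4 Proofs

We use three elementary facts. First, $(1-\beta)(I-\beta P)^{-1}$ is a stochastic matrix whenever $P$ is stochastic and $\beta\in[0,1)$.

Second, let $h\le h'$, with corresponding discounts $\beta\le\beta'$. Then
$$\frac1{h'}(I-\beta'P)^{-1}=\frac h{h'}\Big[I+(\beta'-\beta)P(I-\beta'P)^{-1}\Big]\cdot\frac1h(I-\beta P)^{-1}.$$
The factor before the dot is stochastic, so $\|s\|_{[h']}\le\|s\|_{[h]}$.

Third, telescoping along the trajectory $(X_t,A_t)$ of any general policy started at $x$ gives
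$$\theta^*(x)-\theta^\pi(x)=\mathbb E\sum_{t\ge0}\gamma^t\big(\theta^*(X_t)-Q^*_{X_t,A_t}\big). \tag{4}$$

### 4.1 Proof of Theorem 1

Write $\Delta=\widehat\theta-\theta^*$. Fix $t\ge1$ and put $\eta=t\sqrt{32K/N}$. The only probabilistic input is the following lemma, proved in Section 4.1.1.

**Lemma 1.** *With probability at least $1-\delta t^{-11}$, the following holds for both choices of sign. For every pair $z$, vector $w$ and scalar $\tau$ such that $w+\tau\mathbf 1\succeq\pm\Delta$,*
$$\pm(\widehat Q_z-Q^*_z)\le\eta s_z+\gamma\tau+\frac{\eta^2}2\|w\|_\infty+\gamma\sqrt{P_zw^2}. \tag{5}$$

We work on this event. Fix $h\in[1,H]$, and define
$$\beta=1-1/h,\qquad B=H\eta\,(4+h\eta^2)\,\|s\|_{[h]}.$$

**Proof of part (a):** Choose the sign for which $\max_x\pm\Delta(x)=\|\Delta\|_\infty$. Take $\pi=\widehat\pi$ for the plus sign, and let $\pi$ be an optimal policy for the minus sign. In either case $\pm\Delta\preceq\pm(\widehat Q-Q^*)^\pi$.

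We apply Lemma 1 to the part of the error that lies near its maximum. Set
$$W=\frac{\|\Delta\|_\infty}{1+H/h+H\eta^2/2},\qquad \tau=\|\Delta\|_\infty-W,\qquad w=(\pm\Delta-\tau\mathbf 1)_+ .$$
Then $\|w\|_\infty=W$ and $(1-\gamma)\tau=W/h+\eta^2W/2$. Subtracting $\tau$ from both sides of (5) gives
$$\pm\Delta-\tau\mathbf 1\ \preceq\ \eta s^\pi-\frac Wh\mathbf 1+\gamma\sqrt{P^\pi w^2}\ \preceq\ \eta s^\pi+\beta\sqrt{P^\pi w^2},$$
where the last step uses $\sqrt{P^\pi w^2}\preceq W\mathbf 1$.

The right-hand side is nonnegative, so it also bounds $w$. Multiply that bound by $2w$ and use $2w\beta\sqrt{P^\pi w^2}\preceq w^2+\beta P^\pi w^2$. This yields
$$(I-\beta P^\pi)w^2\preceq 2W\eta\,s^\pi .$$
Applying $(I-\beta P^\pi)^{-1}$, we get $W^2\le2W\eta h\|s\|_{[h]}$. Since $h\le H$, it follows that
$$\|\Delta\|_\infty\le2\eta\|s\|_{[h]}\big(h+H+Hh\eta^2/2\big)\le B .$$

Finally, use (5) with $w=0$ and $\tau=B$. Since $s_z\le h\|s\|_{[h]}$, we obtain $\|\widehat Q-Q^*\|_\infty\le\frac54B$.

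**Proof of part (b):** If $B=0$, then $\widehat Q=Q^*$ and $\widehat\pi$ is optimal. Otherwise, write $\pi=\widehat\pi$ and $\Gamma=\theta^*-(Q^*)^\pi\succeq0$, so that $(\widehat Q-Q^*)^\pi=\Delta+\Gamma$.

Take $w=\Delta+2B\mathbf 1$ and $\tau=-2B$. Then $B\mathbf 1\preceq w\preceq3B\mathbf 1$, and (5) gives
$$w+\Gamma\preceq f+\gamma\sqrt{P^\pi w^2},\qquad\text{where}\quad f=\eta s^\pi+\Big(\frac2H+\frac{3\eta^2}2\Big)B\,\mathbf 1 .$$
Multiplying by $2w$ as before, we find that
$$(I-\gamma P^\pi)w^2+2B\,\Gamma\preceq6B f .$$
Apply $(I-\gamma P^\pi)^{-1}$ and discard the nonnegative term $w^2$. By (4),
$$\theta^*-\theta^\pi=(I-\gamma P^\pi)^{-1}\Gamma\preceq3(I-\gamma P^\pi)^{-1}f\preceq(7+5H\eta^2)B\,\mathbf 1 .$$
The last step uses $H\eta\|s\|_{[H]}\le H\eta\|s\|_{[h]}\le B/4$.

Since $K\le9L$, the choice $t=1$ proves both high-probability bounds. For general $t\ge1$, each bound grows by a factor of at most $t^5$ and fails with probability at most $t^{-11}$. Integrating this tail gives the bounds in expectation. ∎

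#### 4.1.1 Proof of Lemma 1

Fix $z$, and define
$$F^\pm(v)=r_z+\gamma P_zv\pm\eta\big(\rho_z+\gamma\sigma_z(v)\big).$$

First consider a deterministic vector $v$. Each batch has at least $N/(2K)$ samples. By Chebyshev's inequality, its average differs from $P_zv$ by more than $\eta\sigma_z(v)$ with probability at most $(4t)^{-2}$. The value $\widehat M_z(v)$ can differ by that much only if at least $\lfloor K/2\rfloor$ batch averages do, which has probability at most $2^K(4t)^{-(K-1)}$.

The event $|\widehat r_z-r_z|>\eta\rho_z$ has probability at most $2e^{-16Kt^2}\le2^{-K}t^{-(K-1)}$. Since $K\ge12$ and $2^{-K}\le(\delta/4D)^5$, we conclude that
$$\mathbb P\big\{\widehat T_z(v)\notin[F^-(v),F^+(v)]\big\}\le5\cdot2^{-K}t^{-11}\le\alpha:=\frac{\delta}{2Dt^{11}}. \tag{6}$$

Next define the Borel functions
$$b^+(v)=\inf_{u\succeq0}F^+(v+u),\qquad b^-(v)=\sup_{u\succeq0}F^-(v-u).$$
Choose $u_j\succeq0$ with $F^+(v+u_j)\downarrow b^+(v)$. The events $\{\widehat T_z(v)>F^+(v+u_j)\}$ increase to $\{\widehat T_z(v)>b^+(v)\}$. Each has probability at most $\alpha$, by (6) at $v+u_j$ and the monotonicity of $\widehat T_z$. Hence $\mathbb P\{\widehat T_z(v)>b^+(v)\}\le\alpha$. In the same way, $\mathbb P\{\widehat T_z(v)<b^-(v)\}\le\alpha$.

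The next lemma transfers these bounds to the random vector $\widehat\theta$.

**Lemma 2.** *Let $b$ be a deterministic Borel function such that $\mathbb P\{\widehat T_z(v)>b(v)\}\le\alpha$ for every fixed $v$. Then $\mathbb P\{\widehat Q_z>b(\widehat\theta)\}\le\alpha$. The same statement holds with $<$ in place of $>$.*

By Lemma 2 and a union bound, with probability at least $1-\delta t^{-11}$ we have $b^-(\widehat\theta)\le\widehat Q_z\le b^+(\widehat\theta)$ at every pair.

On this event, suppose that $w+\tau\mathbf 1\succeq\Delta$. Then $\theta^*+w+\tau\mathbf 1\succeq\widehat\theta$, so $\widehat Q_z\le F^+(\theta^*+w+\tau\mathbf 1)$. The map $\sigma_z$ is a seminorm that vanishes on constants, and therefore
$$\widehat Q_z-Q^*_z\le\eta s_z+\gamma\tau+\gamma\big(P_zw+\eta\sigma_z(w)\big).$$
Since $(P_zw)^2+\sigma_z^2(w)=P_zw^2$, the Cauchy–Schwarz inequality gives
$$P_zw+\eta\sigma_z(w)\le\sqrt{1+\eta^2}\sqrt{P_zw^2}\le\sqrt{P_zw^2}+\frac{\eta^2}2\|w\|_\infty .$$
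This proves (5) with the plus sign. For the minus sign, argue in the same way from $\widehat Q_z\ge F^-(\theta^*-w-\tau\mathbf 1)$. ∎

#### 4.1.2 Proof of Lemma 2

Condition on the samples at all pairs other than $z$. For $u\in\mathbb R$, let $\theta^u$ solve (3) with $\widehat T_z$ replaced by the constant $u$. The family $\{\theta^u\}$ is now deterministic.

We have $\|\theta^u-\theta^{u'}\|_\infty\le\max\{|u-u'|,\gamma\|\theta^u-\theta^{u'}\|_\infty\}$, so $u\mapsto\theta^u$ is $1$-Lipschitz. Writing $\widehat u=\widehat Q_z$, uniqueness of the fixed point gives $\theta^{\widehat u}=\widehat\theta$. Thus the event in question is $\{\widehat u\in U\}$, where
$$U=\{u:u>b(\theta^u)\}.$$

Fix $u\in U$. If $\widehat u\ge u$, then
$$\widehat T_z(\theta^u)\ge\widehat T_z(\theta^{\widehat u})-\gamma(\widehat u-u)\ge u>b(\theta^u).$$
Hence $\mathbb P\{\widehat u\ge u\}\le\alpha$ for every $u\in U$.

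If $U$ is nonempty, choose a non-increasing sequence $u_j\in U$ such that every point of $U$ is at least some $u_j$. Then $\{\widehat u\in U\}$ lies in the increasing union of the events $\{\widehat u\ge u_j\}$, so it has probability at most $\alpha$. The other direction is symmetric. ∎

### 4.2 Proof of Corollary 1

The first inequality is Theorem 1(a) with $h=H$. The second is the total variance bound of [AMK13], whose short proof we recall.

Adding a constant to the rewards leaves $\sigma(\theta^*)$ unchanged. So put $\bar r=r+\|r\|_\infty\mathbf 1\succeq0$. Its value function $\theta$ has entries in $[0,V]$, where $V=2H\|r\|_\infty$. Then
$$\gamma^2\sigma^2(\theta)=\gamma^2P\theta^2-(\theta-\bar r)^2\preceq-(I-\gamma P)\theta^2+2V\bar r .$$
Therefore $(I-\gamma P)^{-1}\gamma^2\sigma^2(\theta)\preceq2V\theta-\theta^2\preceq V^2\mathbf 1$. Jensen's inequality gives $(I-\gamma P)^{-1}\gamma\sigma(\theta)\preceq\sqrt H\,V\mathbf 1$. The reward noise contributes at most $H\|\rho\|_\infty$. ∎

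### 4.3 Proof of Theorem 2

Our construction is built from a gadget with $A$ arms, one of which is good. Its parameters are an exit probability $p\in(0,\frac12]$, a scale $\Lambda>0$, an integer $1\le\ell\le\lceil1/p\rceil$, and the index $\omega\in[A]$ of the good arm. Put
$$J=\frac{\Lambda}{\gamma Hp},\qquad \lambda=\frac{\gamma^{\ell+1}\Lambda}{1+\gamma+\dots+\gamma^{\ell-1}} .$$
The gadget is given in Table 2. Only the state $o$ has more than one action. The rewards are noiseless and do not depend on $\omega$.

| State | Reward | Transition | Optimal value |
|---|---|---|---|
| $o$ | $0$ | action $i\in[A]$ leads to $x_i$ | $\gamma\Lambda$ |
| good arm $x_\omega$ | $0$ | exits to $g$ with probability $p$, otherwise stays | $\Lambda$ |
| bad arm $x_i$, $i\ne\omega$ | $0$ | exits to $y_1$ with probability $p$, otherwise stays | $0$ |
| $g$ | $(\Lambda+J)/H$ | absorbing | $\Lambda+J$ |
| $y_1,\dots,y_\ell$ | $-\lambda$ each | $y_1\to\dots\to y_\ell\to o$ | $0$ at $y_1$ |

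**Table 2.** The gadget used in the lower bounds.

The penalty along $y_1,\dots,y_\ell$ exactly cancels the value of choosing again at $o$. An exit from a bad arm therefore contributes nothing to $\sigma(\theta^*)$. An agent that cannot identify the good arm nevertheless pays this penalty about once every $1/p$ steps.

The next lemma makes this precise, and is proved in Section 4.3.1. Write $\mathcal L_\omega(\pi)=\theta^*(o)-\theta^\pi(o)$ for the loss in the gadget with good arm $\omega$.

**Lemma 3.** *Suppose that $\gamma\ge1/2$.*

*(a) The optimal values are those in Table 2, and for every $h\in[1,H]$,*
$$\|\sigma(\theta^*)\|_{[h]}\le\frac{4\Lambda}{H\sqrt p\,(1+hp)} .$$
*If $p\ge1/H$ and $\ell=\lceil1/p\rceil$, then also $\|r\|_\infty\le3p\Lambda$.*

*(b) There is a number $\kappa$ with $\max\{1,Hp/4\}\le\kappa\le H$ such that, for every general policy $\pi$ and every $S\subseteq[A]$,*
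$$\sum_{\omega\in S}\mathcal L_\omega(\pi)\ge\gamma\Lambda\kappa\,(|S|-\kappa).$$
*For a deterministic stationary policy, $|S|-\kappa$ may be replaced by $|S|-1$.*

**The hard family:** Set $k=\lceil2H\rceil$ when general policies are allowed, and $k=4$ otherwise. Define
$$m=\Big\lfloor\sqrt{D/(5k)}\Big\rfloor,\qquad A=2km+1,\qquad \ell=1,\qquad p=1-m^{-1/N},\qquad \Lambda=\tfrac14H\vartheta\sqrt p\,(1+hp).$$
With $c_1=6400$, the assumptions on $D$ give $D^{1/4}\le m\le D^{1/2}$. Since $N\ge\log D$, it follows that
$$\frac{\log D}{8N}\le p\le\frac12. \tag{7}$$

Take $m$ disjoint gadgets, with good arms $\omega_1,\dots,\omega_m$ drawn independently and uniformly. They use $m(2A+2)\le5km^2\le D$ pairs. Add isolated absorbing states of reward zero to reach exactly $D$ pairs. By Lemma 3(a), every resulting MDP belongs to $\mathfrak M(h,\vartheta)$. We bound the average risk over this family.

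**What the data reveal:** Call an arm *silent* if none of its $N$ samples is an exit. The exit indicators are independent of the good arms. Each arm is silent with probability $(1-p)^N=1/m$, independently of the others.

Let $S_j$ be the set of silent arms in gadget $j$. Call this gadget *unresolved* if $\omega_j\in S_j$ and $|S_j|\ge k$. This event is determined by the data, because $\omega_j\in S_j$ exactly when no exit to $g$ is observed in that gadget. In an unresolved gadget, all indices in $S_j$ have the same likelihood and all other indices have likelihood zero. Thus $\omega_j$ is uniform on $S_j$ given the data.

The number of silent bad arms in a gadget is binomial with mean $2k$. By Chebyshev's inequality, it is at least $k$ with probability at least $1-2/k\ge1/2$. Each gadget is therefore unresolved with probability at least $1/(2m)$. By independence, some gadget is unresolved with probability at least $1-e^{-1/2}>1/3$. On this event, let $j$ be the first such gadget.

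**Proof of part (a):** In every gadget, delete $o$ and make $y_1$ absorbing with reward zero. Pad again to $D$ states. The arms have the same values, standard deviations and sampling distributions as before, so we obtain a family in $\mathfrak M_{\mathsf{MRP}}(h,\vartheta)$.

Distinct choices of $\omega_j$ give value functions at distance $\Lambda$ on gadget $j$. Any estimate is at distance less than $\Lambda/2$ from at most one of them. Since $|S_j|\ge4$, the error is at least $\Lambda/2$ with probability at least $\frac13\cdot\frac34=\frac14$. Both claims now follow from (7).

**Proof of part (b):** Condition on the data and on any internal randomness of the procedure, so that $\widetilde\pi$ is fixed. A trajectory started in gadget $j$ stays there, so its loss depends only on $\omega_j$.

For general policies we have $|S_j|\ge2H\ge2\kappa$. For deterministic stationary policies we have $|S_j|\ge4$. In both cases, Lemma 3(b) shows that the conditional expected loss is at least $\gamma\Lambda\kappa/2$. Since $\kappa\ge(1+Hp)/5$, the average risk is at least $\Lambda(1+Hp)/60$. Substituting for $\Lambda$ and using (7) completes the proof. ∎

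#### 4.3.1 Proof of Lemma 3

**Part (a):** We check the Bellman equations. At the good arm,
$$\gamma\big\{(1-p)\Lambda+p(\Lambda+J)\big\}=\gamma\Lambda+\Lambda/H=\Lambda .$$
Solving backwards along the penalty path gives the value $-\lambda\sum_{t<\ell}\gamma^t+\gamma^\ell\cdot\gamma\Lambda=0$ at $y_1$. The equations at the bad arms, at $g$ and at $o$ are then immediate.

The only nonzero entry of $\sigma(\theta^*)$ is at $x_\omega$, where it equals $J\sqrt{p(1-p)}\le2\Lambda/(H\sqrt p)$. Every trajectory has at most one sojourn in $x_\omega$. Its expected $\beta$-discounted time there, divided by $h$, is therefore at most
$$\frac{1}{h\{1-\beta(1-p)\}}=\frac1{1+(h-1)p}\le\frac2{1+hp}.$$
This proves the bound on the noise.

If $p\ge1/H$, then $J\le2\Lambda$, so the reward at $g$ is at most $3\Lambda/H\le3p\Lambda$. If $\ell=\lceil1/p\rceil$, then $\lambda\le\Lambda/\ell\le p\Lambda$.

**Part (b):** Consider the *null gadget*, which has the same rewards but in which every arm exits to $y_1$. Run $\pi$ in it from $o$. Let $0=T_0<T_1<\cdots$ be the times of the visits to $o$, and let $a_0,a_1,\dots$ be the arms chosen.

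Whatever the choices, the increments $T_{i+1}-T_i$ are i.i.d. Each is $\ell+1$ plus a geometric variable of mean $1/p$. Thus $\mathbb E\gamma^{T_i}=\phi^i$, where
$$\phi=\gamma^{\ell+1}\,\frac{\gamma p}{1-\gamma+\gamma p}.$$
Put $\kappa=1/(1-\phi)$. Since $0\le\phi\le\gamma$, we have $1\le\kappa\le H$. Moreover $\ell+1\le2/p$, so
$$1-\phi\le\frac{\ell+1}H+\frac1{\gamma Hp}\le\frac4{Hp}.$$

Couple this run with the run in the gadget with good arm $\omega$. The two agree until arm $\omega$ is first chosen, after which the second run never returns to $o$. Each wrong choice has gap $\gamma\Lambda$, and all other pairs have gap zero. By (4),
$$\mathcal L_\omega(\pi)=\gamma\Lambda\ \mathbb E\sum_{i\ge0}\gamma^{T_i}\,\mathbb 1\big\{\omega\notin\{a_0,\dots,a_i\}\big\},$$
where the expectation is under the null gadget. Summing over $\omega\in S$ gives
$$\sum_{\omega\in S}\mathcal L_\omega(\pi)\ge\gamma\Lambda\sum_{i\ge0}\phi^i\,(|S|-i-1)=\gamma\Lambda\kappa\,(|S|-\kappa).$$
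A deterministic stationary policy always chooses the same arm, so in that case $|S|-i-1$ may be replaced by $|S|-1$. ∎

### 4.4 Proof of Theorem 3

For the upper bound, apply Theorem 1(b) in expectation with $h=1$ and $\delta=1/2$. For $N\ge K$, the expected loss is at most a constant multiple of $H\vartheta(L/N)^{1/2}+H^2\vartheta(L/N)^{3/2}$. It is therefore at most $\varepsilon$ once $N\ge c\,\Psi\log D$.

For the lower bound, put
$$A=\lfloor D/4\rfloor\ge\max\{4H,D/5\},\qquad p=\Big(\frac{128\,\varepsilon}{H^2\vartheta}\Big)^{2/3}.$$
Then $\Psi\asymp1+p^{-1}+(H^2p^3)^{-1}$. We consider three cases. In each, the good arm $\omega$ is uniform on $[A]$, and the MDP is padded to $D$ pairs.

**Case $1/H\le p\le1/2$:** Here $\Psi\asymp1/p$. Use one gadget, with $\ell=\lceil1/p\rceil$ and $\Lambda=\frac14H\vartheta\sqrt p$. It has $2A+\ell+1\le D$ pairs, and $\Lambda Hp=32\varepsilon$. By Lemma 3(a), we have $\|\sigma(\theta^*)\|_\infty\le\vartheta$ and $\|r\|_\infty\le96\varepsilon/H\le1$.

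Consider an algorithm with budget $n\le A/(4p)$, and run it on the null gadget. Let $\widetilde\pi$ be its output, and let $S$ be the set of arms from which it observes no exit. Each query produces an exit with conditional probability at most $p$. Hence $\mathbb E|S|\ge A-pn\ge3A/4$.

Run the algorithm on the gadget with good arm $\omega$, using the same exit indicators and internal randomness. If $\omega\in S$, it sees the same transcript and returns the same policy. By Lemma 3(b), its average loss is at least
$$\frac1A\,\mathbb E\sum_{\omega\in S}\mathcal L_\omega(\widetilde\pi)\ge\gamma\Lambda\kappa\Big(\frac34-\frac HA\Big)\ge\frac{\Lambda Hp}{16}=2\varepsilon .$$
Thus $n^*(\varepsilon)>A/(4p)$.

The other two cases follow the standard argument, as in [AMK13]. Remove the penalty path, and let arm $i$ exit to $g$ with probability $u_i$. The state $g$ has reward $\mu$, and all other rewards are zero. An arm with exit probability $u$ has value
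$$V(u)=\frac{\gamma u\mu H}{1-\gamma+\gamma u}.$$
A policy started at $o$ now makes just one choice.

**Case $p<1/H$:** Put $\xi=(Hp)^{3/2}=128\varepsilon/(\sqrt H\vartheta)<1$, so that $\Psi\asymp H/\xi^2$. Take $\mu=\vartheta/\sqrt H\le1$. Let $u_\omega=(1+\xi)/(2H)$, and let $u_i=1/(2H)$ for $i\ne\omega$.

All standard deviations are at most $\mu H/\sqrt H=\vartheta$. Since $V'(u)\ge\gamma\mu H^2/4$ for $u\le1/H$, a wrong choice loses at least $\xi\mu H/32=4\varepsilon$.

Compare with the null model in which every $u_i$ equals $1/(2H)$. The Kullback–Leibler divergence from the null model is at most $\xi^2/H$ per query to arm $\omega$, and zero for other queries. By the chain rule, Pinsker's inequality and Jensen's inequality, the average probability of choosing the good arm is at most
$$\frac1A+\sqrt{\frac{n\xi^2}{2AH}} .$$
This is at most $1/2$ when $n\le AH/(8\xi^2)$, and the average loss is then at least $2\varepsilon$.

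**Case $p>1/2$:** Here $\Psi\asymp1$. Take $\mu=1$, $u_\omega=1$, and $u_i=0$ for $i\ne\omega$. All transitions are deterministic, and a wrong choice loses $\gamma^2H\ge H/4$. With $n\le A/4$ queries, the good arm is chosen with probability at most $(n+1)/A\le1/2$. The average loss is then at least $H/8>\varepsilon$. ∎

## 5 Discussion

With $N$ samples per pair, a variance-only bound for values can average the noise over about $N/\log D$ steps, and any longer window costs a proportional factor. Policy optimization costs a further factor $1+H\log(D)/N$. The median-of-means estimator of [PW19] attains the minimax rate throughout this range.

These are minimax statements over classes, and they do not imply optimality at each instance. Appendix A shows that the median-of-means estimator can be far from the local asymptotic benchmark.

Two questions remain open. Theorem 3 leaves a factor $\log D$ undetermined under adaptive sampling. Our lower bounds for general policies also use many arms, so that little can be learned during execution. We do not determine the minimax loss of general policies when $D$ is much smaller than $H$.

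## Appendix A. Limits of the two estimators

The following examples concern the plug-in estimator $\widehat\theta_{\mathsf{plug}}$, which is the value function of the empirical MRP, and the median-of-means estimator $\widehat\theta$. For an MRP with noiseless rewards, write $G=(I-\gamma P)^{-1}$. The local complexity of [KPRWJ20] is
$$\nu=\max_x\Big(\sum_yG_{xy}^2\,\sigma_y^2(\theta^*)\Big)^{1/2}\le\|G\sigma(\theta^*)\|_\infty .$$

**Proposition 1.** *Let $\gamma\ge1/2$, and suppose that the rewards are noiseless.*

*(a) For every $\zeta>0$, $N\ge1$ and even $D$, there is an MRP whose value function has span $\zeta$, with $\|\sigma(\theta^*)\|_\infty\le\zeta/\sqrt{ND}$ and*
$$\mathbb E\|\widehat\theta_{\mathsf{plug}}-\theta^*\|_\infty\ge\frac{H\zeta}{24N}.$$

*(b) If $D\ge H^2+1$ and $N\ge HK$, there is an MRP with $\nu>0$ on which, with probability at least $1-\delta$,*
$$\|\widehat\theta-\theta^*\|_\infty\ge\frac{H\nu}{24}\sqrt{\frac KN}.$$

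Part (a) is the lower bound conjectured in Appendix A of [PW19]. It also shows that the plug-in estimator can miss the rate of Theorem 1(a) by a factor of order $\sqrt{D/\log D}$. Part (b) shows that the functional in Corollary 1 cannot be lowered to $\nu$ for the median-of-means estimator, however large the sample size requirement is made.

### A.1 Proof of Proposition 1

**Part (a):** Put $u=1/(ND)$, and take $D/2$ copies of the following two-state MRP. State $x$ has reward $-\gamma u\zeta$. It moves to $y$ with probability $u$ and otherwise stays. State $y$ has reward $\zeta$ and returns to $x$. Then $\theta^*(x)=0$, $\theta^*(y)=\zeta$ and $\|\sigma(\theta^*)\|_\infty\le\zeta\sqrt u$.

If $\widehat u$ is the empirical frequency of moves from $x$ to $y$ in a copy, then
$$\widehat\theta_{\mathsf{plug}}(x)=\frac{\gamma H\zeta\,(\widehat u-u)}{1+\gamma\widehat u}.$$
With probability $1-(1-u)^{ND/2}>1/3$, some copy has $\widehat u\ge1/N$. The error in that copy is at least $H\zeta/(8N)$.

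**Part (b):** Put $u=K/(16N)$. Give state $1$ reward one and all other states reward zero. Let every row of $P$ equal the distribution $\mu$ that puts mass $u$ on state $1$ and is uniform elsewhere. Then
$$G=I+\gamma H\mathbf 1\mu^\top,\qquad \theta^*=r+\gamma Hu\mathbf 1,\qquad \sigma(\theta^*)=\sqrt{u(1-u)}\,\mathbf 1 .$$
Since $\|\mu\|_2\le u+(D-1)^{-1/2}\le2/H$, we have $\nu\le3\sqrt u$.

A batch contains state $1$ with probability at most $1/16$. Hence $\widehat M_x(r)>0$ with probability at most $2^K4^{-(K-1)}\le\delta/D$. With probability at least $1-\delta$, we therefore have $\widehat M_x(r)=0$ for all $x$, and so $\widehat\theta=r$. The error is then $\gamma Hu\ge(H\nu/24)\sqrt{K/N}$. ∎
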